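# Stepsize collapse in a non-monotonic proximal-type method for equilibrium problems, and the variational inequalities that avoid it

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yotkaew, Wairojjana and Pakkaranang proposed an anchored inertial extragradient method whose stepsize is either computed from a value of the bifunction or reset to a constant. We show that its strong convergence theorem is false, and we ask for which problems the conclusion still holds. In a Hilbert space, under slightly stronger hypotheses, a run with finitely many resets converges to the feasible point nearest to the anchor, whatever the bifunction. When that point is not a solution, we determine exactly which patterns of resets give strong convergence to a solution. For a solvable unconstrained monotone Lipschitz variational inequality in $\mathbb R^N$, the method is correct for every position of the anchor if and only if the operator is affine with skew-symmetric linear part. For a pseudomonotone Lipschitz operator in $\mathbb R^N$, correctness for all anchors near an interior solution forces the operator to be locally a positive multiple of such a map, with a multiplier invariant under the associated rotations. The converse holds when the operator is $C^1$ with nonzero derivative at that solution.

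**Keywords:** equilibrium problem; non-monotone stepsize; extragradient method; variational inequalities; rigidity

**Mathematics Subject Classification:** 47H05, 47H20, 47J25, 65K15

## 1. Introduction

Let $\mathcal D$ be a nonempty closed convex set in a real Hilbert space $\mathcal E$, and let $f:\mathcal E\times\mathcal E\to\mathbb R$ vanish on the diagonal. The *equilibrium problem* [3] asks for $z\in\mathcal D$ with
$$f(z,v)\ge0,\quad\forall\,v\in\mathcal D.\tag{EP}$$
Throughout, its solution set $S$ is nonempty and the following conditions hold.

**(C1)** For $u,v\in\mathcal D$, $f(u,v)\ge0$ implies $f(v,u)\le0$.

**(C2)** There are $k_1,k_2>0$ such that, for all $u,v,w\in\mathcal E$ (cf. [11]),
$$f(u,w)\le f(u,v)+f(v,w)+k_1\|u-v\|^2+k_2\|v-w\|^2.$$

**(C3)** For $v\in\mathcal D$, $f(\cdot,v)$ is sequentially weakly upper semicontinuous on $\mathcal D$.

**(C4)** For $u\in\mathcal E$, $f(u,\cdot)$ is convex and subdifferentiable on $\mathcal E$.

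**(C5)** $f$ is bounded on bounded sets.

The extragradient method [9] was carried over to (EP) in [6, 15]. Half-space projections [4], anchoring [8] and inertia [16] lead to many variants. Their adaptive stepsizes, including non-monotone ones such as that of [10], are usually designed to stay away from zero.

The method of Yotkaew, Wairojjana and Pakkaranang [17] is different. If $v_n$ and $u_{n+1}$ are its two proximal points, the next stepsize is
$$\min\Big\{\sigma,\frac{\mu f(v_n,u_{n+1})}{1+G_n}\Big\}$$
when the fraction is positive, and it is *reset* to $\sigma$ otherwise. The term $G_n$ is small when the step is short. Theorem 3.2 of [17] asserts strong convergence to $P_S(0)$. It assumes (C1)–(C4), with (C2) only on $\mathcal D$, so it covers every problem considered here.

The passages to (3.26) and (3.31) in that proof need a positive lower bound on the stepsizes, and the rule supplies none. In fact, for $f(u,v)=(u-1)(v-u)$ on $\mathbb R$ the iterates tend to $0$, although the solution is $1$. On unconstrained bilinear games, however, the resets rescue the method. This suggests the following question.

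*What does this method compute, and on which problems does it compute a solution?*

The closest work known to us is that of Sulaver [14], on a viscosity iteration with exact resolvents of a monotone bifunction. For anchoring weights $\psi_n$ and prescribed resolvent parameters $r_n$, it proves convergence when $\psi_n/r_n^2\to0$. It also shows that the exponent is sharp and that the anchor can dominate when $r_n$ decays quickly. In our setting the problem itself generates the stepsizes, so the answer has to be a condition on the problem.

The origin serves as the anchor in [17]. Translating the problem is the same as moving the anchor to a point $a$. We call $a$ *good* if every non-terminating run converges strongly to $P_S(a)$. Our results are as follows.

(•) In a Hilbert space, a run with finitely many resets converges to $P_{\mathcal D}(a)$. If $P_{\mathcal D}(a)\notin S$, a run converges strongly to $P_S(a)$ exactly when it has infinitely many resets and the anchoring weight between consecutive resets tends to zero (Theorem 3.4).

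(•) For unconstrained $C^2$ bifunctions on $\mathbb R^N$, the sign of a mixed second derivative decides whether all anchors are good, except in a borderline case (Theorem 3.6).

(•) For unconstrained monotone Lipschitz variational inequalities in $\mathbb R^N$, all anchors are good if and only if the operator is affine with skew-symmetric linear part (Theorem 4.4). No differentiability is assumed.

(•) For pseudomonotone Lipschitz variational inequalities in $\mathbb R^N$, we obtain a corresponding necessary condition near an interior solution. It is also sufficient for $C^1$ operators with nonzero derivative there (Theorem 4.5).

Section 2 collects known tools, and Section 3 analyses the method. Section 4 treats variational inequalities and fixed point problems. Section 5 contains examples.

## 2. Preliminaries

We write $P_C$ and $N_C$ for the metric projection and the normal cone of a closed convex set $C$, and $\partial_2f$ for the subdifferential in the second variable. Under our assumptions $S$ is closed and convex. If $g$ is convex and continuous and $u$ minimizes $\rho g+\frac12\|\cdot-\chi\|^2$ on $C$, then
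$$\rho\,(g(y)-g(u))\ge\langle\chi-u,y-u\rangle,\quad\forall\,y\in C.\tag{2.1}$$

**Lemma 2.1** ([13]). *Let $\alpha_n\ge0$, $\tau_n\in(0,1)$, $\sum\tau_n=\infty$ and $\alpha_{n+1}\le(1-\tau_n)\alpha_n+\tau_nb_n$. Suppose that $\limsup_kb_{n_k}\le0$ for every subsequence with $\liminf_k(\alpha_{n_k+1}-\alpha_{n_k})\ge0$. Then $\alpha_n\to0$.*

**Lemma 2.2** ([7]). *A map of a compact metric space into itself that decreases no distance is an isometry.*

A map $T$ is *pseudomonotone* if $\langle Tx,y-x\rangle\ge0$ implies $\langle Ty,y-x\rangle\ge0$.

**Lemma 2.3** ([2]). *Let $T:\mathbb R^N\to\mathbb R^N$ be continuous, with both $T$ and $-T$ pseudomonotone. Then $Tx=g(x)(Jx+b)$ for a positive function $g$, a skew-symmetric matrix $J$ and a vector $b$.*

## 3. The algorithm and its convergence analysis

The following is the method of [17], with the origin moved to $a\in\mathcal E$.

**Algorithm 1**

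**Step 0.** Take $u_0,u_1\in\mathcal D$, $\phi>0$, $\rho_1>0$, $\mu\in(0,1)$ and $0<\sigma<\min\{1,\frac1{2k_1},\frac1{2k_2}\}$. Take $\psi_n\in(0,1)$ and $\epsilon_n>0$ with $\psi_n\to0$, $\sum\psi_n=\infty$ and $\epsilon_n/\psi_n\to0$.

**Step 1.** Take $\phi_n\in[0,\phi/2]$ with $\phi_n\|u_n-u_{n-1}\|\le\epsilon_n$, and put
$$\chi_n=\psi_na+(1-\psi_n)\big(u_n+\phi_n(u_n-u_{n-1})\big).$$

**Step 2.** Let $v_n$ minimize $\rho_nf(\chi_n,\cdot)+\frac12\|\cdot-\chi_n\|^2$ on $\mathcal D$. Stop if $v_n=\chi_n$.

**Step 3.** Take $\omega_n\in\partial_2f(\chi_n,v_n)$ with $\chi_n-\rho_n\omega_n-v_n\in N_{\mathcal D}(v_n)$. Let $u_{n+1}$ minimize $\rho_nf(v_n,\cdot)+\frac12\|\cdot-\chi_n\|^2$ on
$$\mathcal E_n=\{y:\langle\chi_n-\rho_n\omega_n-v_n,y-v_n\rangle\le0\}\supset\mathcal D.$$

**Step 4.** Put $d_n=\|\chi_n-v_n\|$, $w_n=\|u_{n+1}-v_n\|$ and
$$F_n=f(v_n,u_{n+1}),\qquad G_n=f(\chi_n,u_{n+1})-f(\chi_n,v_n)-k_1d_n^2-k_2w_n^2,$$
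$$\rho_{n+1}=\begin{cases}\min\{\sigma,\ \mu F_n/(1+G_n)\}&\text{if }F_n(1+G_n)>0,\\ \sigma&\text{otherwise.}\end{cases}\tag{3.1}$$

If the method stops, then $\chi_n\in S$. We study the other case.

**Definition 3.1.** A *run* is an infinite sequence generated by Algorithm 1, with any admissible starting points and parameters. Iteration $n$ is a *reset* if the second line of (3.1) applies. The anchor $a$ is *good* if every run converges strongly to $P_S(a)$, and *bad* otherwise.

Theorem 3.2 of [17] would make every anchor good. From now on we write
$$\zeta^*=P_S(a),\qquad p=P_{\mathcal D}(a),\qquad\alpha_n=\|u_n-\zeta^*\|^2,\qquad\theta=1-2k_1\sigma>0.$$
We first record the usual extragradient estimates (cf. [15, 16]) in a form that needs no lower bound on $\rho_n$.

**Lemma 3.2.** *Every run is bounded, and $\limsup\|\chi_n-z\|\le\|a-z\|$ for $z\in S$. There are $K\ge1$ and $b_n=2\langle a-\zeta^*,u_n-\zeta^*\rangle+o(1)$ such that, for $n\ge2$ and $z\in S$,*
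$$\|u_{n+1}-z\|^2\le\|\chi_n-z\|^2-\theta d_n^2,\qquad w_n^2\le2k_1\rho_nd_n^2\le d_n^2,\tag{3.2}$$
$$\|\chi_n-u_n\|\le K\psi_n,\quad\|v_n-P_{\mathcal D}\chi_n\|\le K\rho_n,\quad|F_n|\le Kw_n,\quad|G_n|\le Kd_n,\tag{3.3}$$
$$\alpha_{n+1}\le(1-\psi_n)\alpha_n+\psi_nb_n-\theta d_n^2.\tag{3.4}$$
*If $d_n\to0$ and $\liminf\rho_n>0$ along a subsequence, then all weak cluster points of $u_n$ along it belong to $S$.*

*Proof.* Since $u_{n+1}\in\mathcal E_n$,
$$\rho_n\big(f(\chi_n,u_{n+1})-f(\chi_n,v_n)\big)\ge\rho_n\langle\omega_n,u_{n+1}-v_n\rangle\ge\langle\chi_n-v_n,u_{n+1}-v_n\rangle.$$
Combine this with (C2) and with (2.1) for $u_{n+1}$. For $y\in\mathcal D$ we get
$$\rho_nf(v_n,y)\ge\langle\chi_n-u_{n+1},y-u_{n+1}\rangle+\langle\chi_n-v_n,u_{n+1}-v_n\rangle-\rho_n(k_1d_n^2+k_2w_n^2).\tag{3.5}$$
For $y=z$ the left side is nonpositive by (C1), and expanding the inner products gives the first part of (3.2). For $y=v_n$ we get $w_n^2\le\rho_n(k_1d_n^2+k_2w_n^2)$, which gives the second part.

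Consequently
$$\|u_{n+1}-z\|\le\|\chi_n-z\|\le(1-\psi_n)\|u_n-z\|+\psi_n\|a-z\|+\epsilon_n.$$
Lemma 2.1, applied to the positive part of $\|u_n-z\|-\|a-z\|$, gives the stated upper limit. Thus $u_n$, $\chi_n$ and $v_n$ are bounded.

By (C4) and (C5), $f(u,\cdot)$ is Lipschitz on bounded sets, uniformly for bounded $u$. Together with $v_n=P_{\mathcal D}(\chi_n-\rho_n\omega_n)$, this yields (3.3). Squaring
$$\chi_n-\zeta^*=(1-\psi_n)(u_n-\zeta^*)+\psi_n(a-\zeta^*+o(1))$$
and using (3.2) yields (3.4). The last assertion follows from (3.5) and (C3). □

The next lemma describes the collapse. After one short step, the bifunction has almost no influence until the next reset.

**Lemma 3.3.** *For each run there are $\delta,C>0$, an index $m_0$ and positive numbers $\gamma_n\to0$ with the following property. Let $m_0\le m\le l$ and $d_m\le\delta$, and suppose that no iteration $n$ with $m\le n<l$ is a reset. Then:*

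(a) *$|G_n|\le\frac12$ for $m\le n\le l$.*

(b) *$\sum_{n=m}^l\|u_{n+1}-u_n\|\le C\big(d_m+\sum_{n=m}^l\psi_n\big)$.*

(c) *If $l>m$, the numbers $c_n=\|u_n-p\|+(4K+2)(\rho_n+w_{n-1})$ satisfy*
$$c_{m+1}\le\|u_{m+1}-p\|+Cd_m,\qquad c_{n+1}\le(1-\psi_n)c_n+\psi_n\gamma_n\quad(m<n<l).$$

*Proof.* Put $s_n=\rho_n+w_{n-1}$ and $K_1=(2K+1)\sqrt{2k_1}$. Since $v_{n-1}\in\mathcal D$, (3.3) gives
$$d_n\le\operatorname{dist}(\chi_n,\mathcal D)+K\rho_n\le K(s_n+\psi_n).\tag{3.6}$$
If $Kd_n\le\frac12$ and iteration $n$ is not a reset, then $\rho_{n+1}\le2Kw_n$, and so
$$s_{n+1}\le K_1\sqrt{\rho_n}\,d_n.\tag{3.7}$$
Fix $\eta>0$ with $4K^2\eta\le1$ and $4KK_1\sqrt\eta\le1$. Choose $m_0\ge2$ so that $\psi_n\le\eta$ for $n\ge m_0$, and put $\delta=\min\{1/(2K),\eta/K_1\}$.

We have $Kd_m\le\frac12$. If $l>m$, (3.7) gives $s_{m+1}\le K_1d_m\le\eta$. Whenever $m<n\le l$ and $s_n\le\eta$, (3.6) gives $Kd_n\le\frac12$. If also $n<l$, then
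$$s_{n+1}\le KK_1\sqrt{s_n}\,(s_n+\psi_n)\le\tfrac12s_n+(KK_1\psi_n)^2\le\eta.\tag{3.8}$$
Induction proves (a), and shows that (3.8) holds for $m<n<l$. For (b), sum (3.8) and use (3.6) together with $\|u_{n+1}-u_n\|\le K\psi_n+2d_n$.

Since $p=P_{\mathcal D}(\psi_na+(1-\psi_n)p)$, we have
$$\|u_{n+1}-p\|\le w_n+K\rho_n+\|P_{\mathcal D}\chi_n-p\|\le s_{n+1}+Ks_n+(1-\psi_n)\|u_n-p\|+\epsilon_n.$$
Add $(4K+2)s_{n+1}$ and use (3.8). The coefficient of $s_n$ becomes $\frac34(4K+2)$, which is at most $(1-\psi_n)(4K+2)$. This proves (c), with $\gamma_n=\epsilon_n/\psi_n+(4K+3)(KK_1)^2\psi_n$. □

If a run has infinitely many resets, let $n_1<n_2<\cdots$ be the indices that immediately follow a reset. Thus $\rho_{n_j}=\sigma$. Put
$$\Psi_j=\sum_{n_j\le n<n_{j+1}}\psi_n.$$

**Theorem 3.4.** *Assume* (C1)–(C5) *and $S\ne\emptyset$. For every run of Algorithm 1 the following hold.*

(i) *If there are finitely many resets, then $u_n\to P_{\mathcal D}(a)$ strongly.*

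(ii) *If there are infinitely many resets and $\Psi_j\to0$, then $u_n\to P_S(a)$ strongly.*

(iii) *If there are infinitely many resets, $\Psi_j\not\to0$ and $P_{\mathcal D}(a)\notin S$, then $\{u_n\}$ has no strong limit.*

*Proof.* (i) By (3.4), $\liminf d_n=0$. Hence Lemma 3.3(c) applies for some $m$ and all $l>m$. Lemma 2.1 gives $c_n\to0$.

(ii) Let $1-\tau_j$ be the product of the numbers $1-\psi_n$ over $n_j\le n<n_{j+1}$, and let $\bar b_j$ be the maximum of $b_n$ over the same block. Then $\sum\tau_j=\infty$, and (3.4) gives
$$\alpha_{n_{j+1}}\le(1-\tau_j)\alpha_{n_j}+\tau_j\bar b_j,\qquad\alpha_{n_{j+1}}\le\alpha_{n_j}-\theta d_{n_j}^2+O(\Psi_j).$$
Consider a subsequence of the $j$ along which $\liminf(\alpha_{n_{j+1}}-\alpha_{n_j})\ge0$. Along it $d_{n_j}\to0$, so the weak cluster points of $u_{n_j}$ lie in $S$. As $\zeta^*=P_S(a)$, we obtain $\limsup b_{n_j}\le0$.

By Lemma 3.3(b), with $m=n_j$ and $l=n_{j+1}-1$, the diameters of these blocks of iterates tend to zero. Hence $\limsup\bar b_j\le0$ along the subsequence. Lemma 2.1 now gives $\alpha_{n_j}\to0$. Finally, $\alpha_n\le\alpha_{n_j}+O(\Psi_j)$ throughout the $j$th block.

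(iii) Suppose that $u_n\to u$. Then $d_n\to0$ by (3.4), and $u\in S$ by Lemma 3.2. Take $\varepsilon>0$ with $\Psi_j\ge\varepsilon$ infinitely often. Iterating Lemma 3.3(c) over these blocks and passing to the limit gives $\|u-p\|\le e^{-\varepsilon}\|u-p\|$. Thus $p=u\in S$, a contradiction. □

**Remark 3.5.** The proof of (ii) does not use the reason for a reset. The method is therefore repaired by forcing additional resets at any indices with $\Psi_j\to0$. For $\psi_n=1/(n+1)$ it suffices that $n_{j+1}/n_j\to1$.

Now let $\mathcal E=\mathbb R^N$ and $f\in C^2$. Put $g(x)=\nabla_2f(x,x)$, let $H(x)$ be the Jacobian of $u\mapsto\nabla_2f(u,x)$ at $u=x$, and define
$$q(x)=\langle g(x),H(x)g(x)\rangle.$$

**Theorem 3.6.** *In addition to the standing assumptions, let $\mathcal E=\mathbb R^N$ and $f\in C^2$.*

(i) *If $a\in\operatorname{int}\mathcal D$ and $q(a)>0$, then $a$ is bad. More precisely, $a\notin S$, and there is $\delta>0$ such that the method never stops and converges to $a$ whenever $\|u_1-a\|\le\delta$, $\rho_1\le\delta$ and $\epsilon_n\le\delta\psi_n$ for all $n$.*

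(ii) *If $\mathcal D=\mathbb R^N$ and $q<0$ outside $S$, then every anchor is good.*

*Proof.* Let $\chi_n$ range over a compact subset of $\operatorname{int}\mathcal D$, and let $\rho_n$ be small. Then $v_n$ is interior and $\mathcal E_n=\mathbb R^N$, so
$$v_n=\chi_n-\rho_n\nabla_2f(\chi_n,v_n),\qquad u_{n+1}=\chi_n-\rho_n\nabla_2f(v_n,u_{n+1}).$$
Both points are within $O(\rho_n)$ of $\chi_n$. Subtracting the equations gives first $w_n=O(\rho_n^2)$ and then $u_{n+1}-v_n=\rho_n^2H(\chi_n)g(\chi_n)+o(\rho_n^2)$. Hence, uniformly,
$$F_n=\rho_n^2\,q(\chi_n)+o(\rho_n^2),\qquad G_n=O(\rho_n^2).\tag{3.9}$$

(i) Since $g\ne0$ near $a$, no point near $a$ is a solution. By (3.9) there are $r,C>0$ with the following property. If $\|\chi_n-a\|\le r$ and $\rho_n\le r$, then iteration $n$ neither stops nor resets, $\rho_{n+1}\le\rho_n/2$, and $\|u_{n+1}-\chi_n\|\le C\rho_n$.

Take $\delta=r/(1+2C)$. Since $\|\chi_n-a\|\le\max\{\|u_n-a\|,\delta\}$, induction gives $\|\chi_n-a\|\le\delta+C\sum_{k<n}\rho_k\le r$ for all $n$. Theorem 3.4(i) applies.

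(ii) Put $\Delta_n=\operatorname{dist}(u_n,S)$. By (3.2) and (3.3),
$$\Delta_{n+1}^2\le\Delta_n^2-\theta d_n^2+o(1).$$
Suppose that $u_n\to x\notin S$ and $d_n+d_{n+1}\to0$ along a subsequence. Then $u_{n+1}\to x$ as well, and Lemma 3.2 forces $\rho_n\to0$ and $\rho_{n+1}\to0$ along it. But (3.9) then makes these iterations resets, so $\rho_{n+1}=\sigma$, a contradiction.

Thus for each $\varepsilon>0$ there is $c>0$ such that $\Delta_{n+2}^2\le\Delta_n^2-c$ for all large $n$ with $\Delta_n\ge\varepsilon$. Since always $\Delta_{n+2}^2\le\Delta_n^2+o(1)$, it follows that $\Delta_n\to0$. Hence $\limsup b_n\le0$, and Lemma 2.1 finishes the proof. □

Part (ii) applies, for instance, to $f(u,v)=\sqrt{(1+\|v\|^2)/(1+\|u\|^2)}-1$, for which $q=-\|g\|^4$. For monotone $f$, however, $q\ge0$, because
$$f(x,x+h)+f(x+h,x)=-\langle h,H(x)h\rangle+o(\|h\|^2).$$
So a smooth unconstrained monotone problem can have only good anchors in the borderline case $q\equiv0$ alone. For variational inequalities we now settle this case, and remove the smoothness assumption.

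## 4. Applications

In this section $\mathcal E=\mathbb R^N$ and $f(u,v)=\langle\mathcal Au,v-u\rangle$. Then (EP) becomes:
$$\text{find }z\in\mathcal D\text{ with }\langle\mathcal Az,v-z\rangle\ge0\text{ for all }v\in\mathcal D.\tag{VIP}$$
We assume the following.

($\mathcal A$1) The solution set $S$ is nonempty.

($\mathcal A$2) $\mathcal A$ is pseudomonotone on $\mathcal D$.

($\mathcal A$3) $\mathcal A$ is $L$-Lipschitz on $\mathbb R^N$.

Conditions (C1)–(C5) hold with $k_1=k_2=L/2$. Whenever $\chi_n-\rho_n\mathcal A\chi_n\in\mathcal D$, we have
$$v_n=\chi_n-\rho_n\mathcal A\chi_n,\quad u_{n+1}=\chi_n-\rho_n\mathcal Av_n,\quad F_n=\rho_n\langle\mathcal Av_n,\mathcal A\chi_n-\mathcal Av_n\rangle.\tag{4.1}$$
With $V=\frac12\|\mathcal A(\cdot)\|^2$, the last formula reads
$$F_n=\rho_n\big(V(\chi_n)-V(v_n)\big)-\tfrac12\rho_n\|\mathcal A\chi_n-\mathcal Av_n\|^2.\tag{4.2}$$
The rule thus tests whether the flow $\dot x=-\mathcal Ax$ is slowing down. Solutions of this equation, called *trajectories*, exist and are unique in both time directions. Their *speed* is $\|\mathcal Ax(t)\|$.

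**Lemma 4.1.** *Let $W\subset\mathcal D$ be open in $\mathbb R^N$, and suppose that every anchor in $W$ is good. Then the speed is nondecreasing along every arc of a trajectory in $W$.*

*Proof.* Suppose not. We construct a run that converges to its anchor, which is not a solution.

*Choice of the anchor.* The function $V(x(t))$ is locally Lipschitz, so it has a negative derivative $-3c$ at some point $x_0=x(t_0)\in W$. Then $e=\mathcal Ax_0\ne0$, and $h(s)=V(x_0+se)$ satisfies $h'(0)=3c$. Choose an open ball $B\subset W$ centred at $x_0$ on which $V$ is $\Lambda$-Lipschitz and
$$\|\mathcal Ax-e\|\le\min\{c/\Lambda,\ \|e\|/2\}.$$
In particular $B$ contains no solution. Take $\bar s>0$ with $x_0+\bar se\in B$ and $h(\bar s)-h(0)>2c\bar s$. Then $h'>2c$ on a subset of $(0,\bar s)$ of positive measure. So for some $\eta>0$ the set
$$E=\{s\in(0,\bar s):h(s+t)-h(s)\ge2ct\ \text{ for all }t\in[0,\eta]\}$$
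has positive measure.

Let $s_*\in E$ be a density point of $E$. There is a strictly decreasing sequence $t_n\to0$ with $s_*+t_n\in E$ and $\frac12\le t_{n+1}/t_n\to1$. Put
$$a=x_0+s_*e,\qquad y_n=a+t_ne,\qquad\psi_{n+1}=1-t_{n+1}/t_n,\qquad\phi_n=0.$$
Then $\psi_n\to0$ and $\sum\psi_n=\infty$. Fix any admissible $\mu$ and $\sigma$.

*Choice of the starting point.* Consider the iteration (4.1), with Step 1 unchanged and with the continuous rule $\rho_{n+1}=\mu\max\{F_n,0\}/(1+G_n)$. The differences $\xi_n=\chi_n-y_n$ satisfy
$$\xi_{n+1}/t_{n+1}=(\xi_n-\rho_n\mathcal Av_n)/t_n.\tag{4.3}$$
For $\chi_n\in B$ and small $\rho_n$, both $F_n$ and $G_n$ are $O(\rho_n^2)$, so $0\le\rho_{n+1}\le C\rho_n^2$.

Take $\rho_1\le\min\{\sigma,\eta,1/(4C)\}$ small, and let $\|\xi_1\|\le4\|e\|\rho_1$. By induction, $\rho_{n+1}\le\rho_n/4$ and
$$\|\xi_n\|\le\|\xi_1\|+2\|e\|\sum_{k<n}\rho_k\le8\|e\|\rho_1,$$
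so all the points remain in $B$. Moreover,
$$\sum_{k>n}(t_n/t_k)\rho_k\le\rho_n\sum_{j\ge1}(2C\rho_1)^j\le4C\rho_1\rho_n.\tag{4.4}$$
Hence $\xi_1\mapsto\sum_{k\ge1}(t_1/t_k)\rho_k\mathcal Av_k$ maps the closed ball of radius $4\|e\|\rho_1$ into itself. It is continuous, because the series converges uniformly. Let $\xi_1$ be a fixed point, given by Brouwer's theorem.

*Absence of resets.* For this $\xi_1$, (4.3) gives $\xi_n=\sum_{k\ge n}(t_n/t_k)\rho_k\mathcal Av_k$ for every $n$. By (4.4),
$$\|v_n-y_n\|=O(\rho_1\rho_n),\qquad\|\chi_n-y_n-\rho_ne\|\le(c/\Lambda)\rho_n+O(\rho_1\rho_n),$$
with constants independent of $n$ and $\rho_1$. Since $V(y_n+\rho_ne)-V(y_n)\ge2c\rho_n$, (4.2) gives
$$F_n\ge\big(c-O(\rho_1)\big)\rho_n^2.$$
For small $\rho_1$, induction shows that all $\rho_n$ and $F_n$ are positive. The auxiliary rule therefore coincides with (3.1).

Finally, choose $\psi_1$ so small that the point $u_0=u_1$ which produces $\chi_1$ lies in $B$. We have obtained a run without resets. It converges to $a\notin S$, a contradiction. □

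**Lemma 4.2.** *Let $z\in S\cap\operatorname{int}\mathcal D$, and suppose that the speed is nondecreasing along trajectories near $z$. Then every sufficiently small ball centred at $z$ contains a backward invariant open neighbourhood $U$ of $z$.*

*Proof.* By ($\mathcal A$2), $\langle\mathcal Ax,x-z'\rangle\ge0$ for $x\in\mathcal D$ and $z'\in S$. So the distance to each solution is nonincreasing along trajectories in $\mathcal D$.

Let $B$ be the open ball, $\delta$ its radius and $\Sigma=S\cap\partial B$, with the convention $\operatorname{dist}(\cdot,\emptyset)=\infty$. The compact set $\{x\in\partial B:\operatorname{dist}(x,\Sigma)\ge\delta/2\}$ contains no zero of $\mathcal A$. Hence $\|\mathcal Ax\|\ge\varepsilon$ on it for some $\varepsilon>0$. Put
$$U=\{x\in B:\operatorname{dist}(x,\Sigma)>\delta/2,\ \|\mathcal Ax\|<\varepsilon\}.$$
Then $z\in U$, because $\mathcal Az=0$. A backward trajectory from $U$ preserves both inequalities while it stays in $\overline B$, so it cannot reach $\partial B$. □

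For a monotone operator, distances between trajectories and speeds are nonincreasing; see [12]. Dafermos and Slemrod [5] showed that the flow acts by isometries on its limit sets. We need a conclusion on the whole space.

**Proposition 4.3.** *Let $\mathcal A:\mathbb R^N\to\mathbb R^N$ be monotone and Lipschitz, with a zero $z$. If the speed is nondecreasing along every trajectory, then $\mathcal Ax=J(x-z)$ for all $x$, with $J$ skew-symmetric.*

*Proof.* We first show that $\mathcal A$ is affine with skew-symmetric linear part on every nonempty bounded backward invariant open set $U$. The backward flow maps $\overline U$ into itself and decreases no distance, so it is isometric by Lemma 2.2. Differentiation gives
$$\langle\mathcal Ax-\mathcal Ay,x-y\rangle=0,\quad\forall\,x,y\in U.$$
Subtract these identities for affinely independent points $y=y_0,\dots,y_N$ of $U$. Each $\langle\mathcal Ax,y_i-y_0\rangle$ is then affine in $x$, and the assertion follows.

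Apply Lemma 4.2 with $\mathcal D=\mathbb R^N$. The closed convex set $S=\mathcal A^{-1}(0)$ agrees with an affine subspace near each of its points, so it is an affine subspace. Translate so that $z=0$. The inequality $\langle\mathcal Ax,x-e\rangle\ge0$ for all $e\in S$ gives $\mathcal Ax\perp S$. Therefore
$$\langle\mathcal A(x+e)-\mathcal Ay,x-y\rangle\ge0\quad\text{for all }y\text{ and all }e\in S.$$
Letting $y$ approach $x$ from every direction gives $\mathcal A(x+e)=\mathcal Ax$. We may thus restrict to $S^\perp$ and assume $S=\{0\}$. Then $\mathcal A=J$ near $0$, with $J$ skew-symmetric and invertible.

Put $E_r=\{x:\|Jx\|\le r\}$. If $\mathcal A\ne J$, there is a largest $r>0$ with $\mathcal A=J$ on $E_r$. We claim that $\|\mathcal Ay\|>r$ for all $y\notin E_r$.

Otherwise $\mathcal Ay=J\xi$ for some $y\notin E_r$ and $\xi\in E_r$. For every $x\in E_r$,
$$0\le\langle J\xi-Jx,y-x\rangle=\langle J\xi-Jx,y-\xi\rangle.$$
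So $J\xi$ maximizes $\langle\cdot,y-\xi\rangle$ on the ball of radius $r$, which means
$$\mathcal Ay=\mathcal A\xi=r\,\frac{y-\xi}{\|y-\xi\|}.$$
A continuous monotone operator on $\mathbb R^N$ has convex fibres, so $\mathcal A$ takes this value on the whole segment $[\xi,y]$. The trajectory from $y$ follows the segment and reaches $\xi$ in finite time. But the unique trajectory through $\xi$ is $e^{-tJ}\xi$, which lies in $E_r$ for all real $t$. This contradiction proves the claim.

Take an open ball $B\supset E_r$, and let $r'>r$ be the minimum of $\|\mathcal Ax\|$ on $\partial B$. The set $\{x\in B:\|\mathcal Ax\|<r'\}$ is a bounded backward invariant open neighbourhood of $E_r$. By the first paragraph, $\mathcal A=J$ on it. This contradicts the maximality of $r$. □

**Theorem 4.4.** *Let $\mathcal D=\mathbb R^N$, and let $\mathcal A$ be monotone and $L$-Lipschitz, with a zero $z$. Then every anchor is good if and only if $\mathcal Ax=J(x-z)$ for a skew-symmetric matrix $J$. If $\mathcal A$ is real analytic and not of this form, then almost every anchor is bad.*

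*Proof.* Necessity follows from Lemma 4.1 and Proposition 4.3.

Conversely, for $\mathcal A=J(\cdot-z)$, (4.1) gives $F_n=-\rho_n^3\|J\mathcal A\chi_n\|^2\le0$. An iteration that is not a reset must then have $G_n<-1$, so $d_n>1/K$. By (3.4), every sufficiently late iteration of this kind lowers $\alpha_n$ by at least $\theta/(2K^2)$. Since $\alpha_n$ is bounded, resets occur with bounded gaps, and Theorem 3.4(ii) applies.

In the analytic case, $q(x)=\langle\mathcal Ax,D\mathcal A(x)\mathcal Ax\rangle$ is analytic and nonnegative. Along trajectories, $\frac d{dt}V(x(t))=-q(x(t))$, so $q\not\equiv0$ by Proposition 4.3. Hence $q>0$ almost everywhere, and Theorem 3.6(i) applies. □

**Theorem 4.5.** *Assume* ($\mathcal A$1)–($\mathcal A$3)*, and let $z\in S\cap\operatorname{int}\mathcal D$. Consider the following statements.*

(i) *All anchors in a neighbourhood of $z$ are good.*

(ii) *There are a skew-symmetric matrix $J$ and a positive function $\lambda$ such that, for all small $x$ and all real $t$,*
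$$\mathcal A(z+x)=\lambda(x)Jx,\qquad\lambda(e^{tJ}x)=\lambda(x).$$

*Then* (i) *implies* (ii)*. If $\mathcal A$ is $C^1$ near $z$ and $D\mathcal A(z)\ne0$, the two statements are equivalent.*

*Proof.* Translate so that $z=0$.

(i)⇒(ii). Lemmas 4.1 and 4.2 give a small closed ball centred at $0$, on which the speed is nondecreasing, and a backward invariant neighbourhood $U$ of $0$ inside it. The ball is forward invariant, so a trajectory $x(t)$ through a point of $U$ stays in the ball for all real $t$. Its set $\Omega$ of cluster points as $t\to-\infty$ is compact and invariant.

Let $y\in\Omega$ be nearest to $x(t)$. Differentiating along the trajectory through $y$ gives $\langle\mathcal Ay,x(t)-y\rangle=0$. Hence $\langle\mathcal Ax(t),x(t)-y\rangle\ge0$ by ($\mathcal A$2). So $\operatorname{dist}(x(t),\Omega)^2$ has nonpositive upper right derivative and is nonincreasing. It tends to $0$ as $t\to-\infty$, and therefore the trajectory lies in $\Omega$.

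A continuous function that is monotone along the trajectory is constant on $\Omega$, and hence along the trajectory. This applies to the speed and to the distance from any solution. Thus the speed is constant on these trajectories, and
$$\langle\mathcal Ax,x-z'\rangle=0,\quad\forall\,x\in U,\ z'\in S.\tag{4.5}$$

Let $B_0\subset U$ be an open ball centred at $0$. We show that
$$\operatorname{sign}\langle\mathcal Ax,y\rangle=-\operatorname{sign}\langle\mathcal Ay,x\rangle,\quad\forall\,x,y\in B_0.\tag{4.6}$$
The sets $X_\pm=\{(x,y)\in B_0^2:\pm\langle\mathcal Ax,y\rangle>0\}$ have equal measure, by the symmetry $y\mapsto-y$. By (4.5) with $z'=0$ and ($\mathcal A$2), exchanging $x$ and $y$ maps $X_+$ into $X_-$. Hence $\langle\mathcal Ay,x\rangle>0$ for almost every $(x,y)\in X_-$.

Suppose this fails at some $(x,y)\in X_-$. By (4.5), $y\notin S$, so $\mathcal Ay\ne0$. Replacing $x$ by $x-t\mathcal Ay$ with small $t>0$ makes both inner products negative. They are then negative on a nonempty open set, which is impossible. This proves (4.6).

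By (4.6), the values of $\mathcal A$ on an open ray from $0$ in $B_0$ are positive multiples of each other. For a small fixed $r>0$, define $Tx=\|x\|\mathcal A(rx/\|x\|)$ and $T0=0$. This map is continuous, and (4.5) and (4.6) make $T$ and $-T$ pseudomonotone. Lemma 2.3, with $b=0$ because $T0=0$, gives $\mathcal Ax=\lambda(x)Jx$ on $B_0$, with $\lambda>0$.

If $Jx\ne0$, then $\lambda$ is continuous and positive on the compact closure of the orbit $\{e^{tJ}x\}$. So the trajectory through $x$ traverses this whole orbit. Both $\|\mathcal A(\cdot)\|$ and $\|J(\cdot)\|$ are constant on it, and so is $\lambda$. Points of $\ker J$ are fixed by $e^{tJ}$. This proves (ii).

(ii)⇒(i). For every $x$, the vector $D\mathcal A(0)x$ is a nonnegative multiple of $Jx$. Hence $D\mathcal A(0)$ is a positive multiple of $J$, and we rescale so that $D\mathcal A(0)=J$.

Since $\mathcal A$ is $C^1$ and vanishes on $\ker J$ near $0$, we have $\mathcal Ax=Jx+o(\|Jx\|)$. Outside $\ker J$ the function $\lambda$ is $C^1$, and $D\mathcal A(x)=\lambda(x)J+Jx\,\nabla\lambda(x)^{T}$. Consequently
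$$\lambda(x)\to1,\qquad\|Jx\|\,\|\nabla\lambda(x)\|\to0\qquad(x\to0,\ Jx\ne0).\tag{4.7}$$

Let $\chi=\chi_n$ be small with $J\chi\ne0$, and let $\rho_n\le\sigma$. Put $s=\rho_n\lambda(\chi)$, so that $v=v_n=\chi-sJ\chi$. The path $y(t)=e^{tJ}(\chi-tJ\chi)$, $0\le t\le s$, satisfies
$$\|y(t)\|=O(\|\chi\|),\qquad\|y'(t)\|=t\|J^2\chi\|,\qquad\|Jy(t)\|\ge\|J\chi\|.$$
By invariance, $\lambda(y(s))=\lambda(v)$. Integrating along the path and using (4.7) gives $\lambda(v)-\lambda(\chi)=s^2o(1)$ as $\chi\to0$, uniformly in $\rho_n$. By (4.1),
$$F_n=\rho_n\lambda(v)\Big[\big(\lambda(\chi)-\lambda(v)\big)\|J\chi\|^2-\lambda(v)s^2\|J^2\chi\|^2\Big].$$
Since $J$ is invertible on its range, the second term dominates. So there is $\delta>0$ such that $F_n<0<1+G_n$ whenever $n\ge2$, $\|\chi_n\|<\delta$ and the method does not stop.

If $\|a\|<\delta$, Lemma 3.2 gives $\|\chi_n\|<\delta$ for all large $n$ in every run. All late iterations are then resets, and Theorem 3.4(ii) applies. □

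Skew-symmetric matrices of odd order are singular. This gives the following consequence.

**Corollary 4.6.** *Assume* ($\mathcal A$1)–($\mathcal A$3)*, with $N$ odd. If* (VIP) *has a unique solution $z$ and $z\in\operatorname{int}\mathcal D$, then there are bad anchors arbitrarily close to $z$.*

On the following class the collapse occurs in every run.

**Corollary 4.7.** *Let $\mathcal D=\mathbb R^N$. Suppose that $\mathcal A$ is injective, has a zero, and satisfies $\langle\mathcal Ax-\mathcal Ay,x-y\rangle\ge L^{-1}\|\mathcal Ax-\mathcal Ay\|^2$ for all $x,y$. Then every run converges to the anchor.*

*Proof.* Put $h_n=\mathcal A\chi_n-\mathcal Av_n$, which is nonzero. For $n\ge2$, (4.1) gives
$$F_n=\langle\chi_n-v_n,h_n\rangle-\rho_n\|h_n\|^2\ge(L^{-1}-\sigma)\|h_n\|^2>0.$$
Since $\liminf d_n=0$, we can choose $m\ge m_0$ with $d_m\le\delta$ in Lemma 3.3. By part (a) of that lemma and induction, no iteration $n\ge m$ is a reset. Theorem 3.4(i) applies. □

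By the Baillon–Haddad theorem [1], Corollary 4.7 covers every $L$-Lipschitz gradient of a strictly convex function with a minimizer. It also covers $\mathcal A=I-\mathcal B$, with $L=3$, for every Banach contraction $\mathcal B$ of $\mathbb R^N$. This is the fixed point scheme of [17, Corollary 4.2] with $\kappa=0$. Unless it stops, that scheme converges to the origin, wherever the fixed point lies.

## 5. Illustrations

All examples satisfy (C1)–(C5) and are verified by hand. In the explicit runs we take $\phi_n=0$ and $L=1$.

**Example 5.1 (a wrong limit).** Let $\mathcal D=\mathbb R$, $\mathcal Au=u-1$, $a=u_1=0$ and $\rho_1=\mu=\sigma=\frac12$. The iterates stay in $[0,1)$, and
$$F_n=\rho_n^2(1-\rho_n)(1-\chi_n)^2,\qquad G_n=\tfrac12\rho_n^2(1-\rho_n^2)(1-\chi_n)^2.$$
Thus $u_2=\frac14$, $\rho_2=\frac2{35}$, $\rho_{n+1}\le\rho_n^2/2$ and $u_{n+1}\le u_n+\rho_n$. For every admissible $\{\psi_n\}$ the iterates remain below $0.31$ and tend to $0$, whereas $S=\{1\}$.

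**Example 5.2 (no limit).** Keep these data, but take the monotone operator $\mathcal Au=\max\{u-1,-\frac12\}$. The iterates again stay in $[0,1)$, so the method does not stop.

If there were finitely many resets, then $u_n\to0$. This would give $\mathcal A\chi_n=\mathcal Av_n$ and $F_n=0$ for large $n$, and these iterations would be resets. If instead $u_n\to1$, the formulas of Example 5.1 would exclude all late resets. So cases (i) and (ii) of Theorem 3.4 are both impossible, and by (iii) the run has no limit.

**Example 5.3 (the Nash–Cournot test problem).** The experiments of [17] use $\mathcal D=[-10,10]^N$ and
$$f(u,v)=\langle M_1u+M_2v+r,v-u\rangle,$$
where the random symmetric matrices $M_2$ and $M_1-M_2$ are almost surely positive definite. Here $q(0)=\langle r,(M_1-M_2)r\rangle$. By Theorem 3.6(i), the origin is almost surely a bad anchor for every $r\ne0$. For $r=0$ the origin is itself a solution. This concerns the convergence guarantee; we make no claim about the individual runs reported in [17].

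**Example 5.4 (an active constraint).** The sufficiency in Theorem 4.4 can fail when $\mathcal D\ne\mathbb R^N$. Let $\mathcal D$ be the closed unit disc in $\mathbb C=\mathbb R^2$, and let $\mathcal Au=iu$, so that $S=\{0\}$. If $t_n=|\chi_n|/\sqrt{1+\rho_n^2}>1$, direct computation gives
$$\chi_n=t_n(1+i\rho_n)v_n,\qquad F_n=\rho_n(t_n-1)>0,\qquad u_{n+1}=(1+iF_n)v_n.$$
Take $a=3$, $u_1=1$, $\rho_1=\eta$ and $\psi_n=\eta/n$, with $\eta$ small. We claim that
$$|u_n|\ge1,\qquad\rho_n\le2^{1-n}\eta,\qquad|u_n-1|\le3\sum_{k<n}\rho_k.$$
Indeed, these bounds give $|\chi_n|\ge1+\psi_n$, so $t_n>1$. They also make $t_n-1$ and $G_n$ of order $O(\eta)$. Hence there is no reset, $\rho_{n+1}\le\rho_n/2$ and $|u_{n+1}|\ge1$. Finally,
$$|u_{n+1}-1|\le w_n+\rho_n|\chi_n|+|P_{\mathcal D}\chi_n-1|\le3\rho_n+|u_n-1|,$$
which completes the induction. The run converges to $P_{\mathcal D}(3)=1\notin S$.

## 6. Conclusions

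The stepsize rule of [17] collapses unless a sign test keeps resetting it, and a collapsed run computes only the projection of the anchor onto the feasible set. Among solvable unconstrained monotone Lipschitz variational inequalities in $\mathbb R^N$, the method is correct for all anchors exactly when the operator is affine with skew-symmetric linear part. Near an interior solution, pseudomonotonicity enlarges this class at most by a positive factor that is constant along the rotation orbits. Forced resets restore strong convergence under (C1)–(C5).

Theorem 3.4 holds in every real Hilbert space, but the classification of operators uses finite dimension. We leave open its extension to infinite dimension and to boundary solutions, as well as the borderline case of Theorem 3.6 for general bifunctions.
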